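# Censored Semi-Bandits with Known Leftover Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In censored semi-bandits, a learner divides a resource among $K$ arms, and an arm stops producing losses once its share reaches an unknown threshold. The algorithms of Verma, Hanawal, Rajkumar and Sankaran for unequal thresholds take as input the amount of resource that the optimal allocation leaves over. Their regret bounds grow like $\log T$ divided by the smallest gap. We determine how far these bounds can be improved with the same input. We find the optimal coefficient of $\log T$ when the leftover is known exactly, approximately, or only from below. If it is known exactly, then for almost every threshold vector the coefficient is at most $K\sqrt{2/\epsilon}$, however small the gaps are, where $\epsilon$ is the smallest mean loss. An example shows that this order is optimal. A learner that gives up a null set of threshold vectors can make its regret grow arbitrarily slowly. Finally, bounded gap-free regret is attainable in polynomial time for random thresholds, but not for worst-case thresholds unless NP = RP.

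## 1. Introduction

In the classical stochastic bandit problem, actions with nearly equal means are expensive to tell apart: a gap $\Delta$ costs regret of order $(\log T)/\Delta$. Censored semi-bandits (CSB) [1, 2] appear to inherit this cost. Once the thresholds are estimated, the learner faces a combinatorial semi-bandit with a knapsack constraint. Verma et al. [2] use this reduction to bound the regret by $O(K\log^2K\,\log T/\nabla_{\min})$, where $\nabla_{\min}$ is the smallest gap. They argue that the bound is nearly optimal by comparing it with the lower bound for combinatorial semi-bandits.

Their algorithms, however, have an input that a combinatorial semi-bandit learner lacks. It is $\gamma=r/K$, where $r$ is the resource left over by the optimal allocation. They use $\gamma$ as a tolerance for estimating thresholds, but it also carries information about which allocation is optimal.

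**Example 1:** (The leftover identifies the optimum) Two zones need $0.8$ and $0.6$ of a patrol force. If the optimal deployment leaves about $0.2$ unused, the first zone must have the higher crime rate. The rates need not be compared.

**Example 2:** (The identification can be wrong) The learner believes that $0.6$ suffices for the second zone only because it saw no crime at that level. The true requirement could be $0.8$, and then the leftover says nothing. Excluding this possibility takes patrols in the second zone, which are cheap when the two rates are close.

These examples suggest that small gaps can make the problem easier. We make the following contributions.

- In Section 3, we find the optimal asymptotic regret when the leftover is known to lie in a given interval. This covers the exact input of the algorithms in [2], an approximate input, and the lower bound on the leftover mentioned in the conclusion of [2].
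- If the interval singles out one set of arms, the optimal coefficient of $\log T$ is at most $K\sqrt{2/\epsilon}$. With exact $\gamma$, this holds for almost every threshold vector, uniformly in the gaps. We construct an open set of thresholds on which $(K-1)/(16\sqrt\epsilon)$ is necessary.
- In Section 4, we show that the remaining $\log T$ is the cost of guarding against threshold vectors with coinciding subset sums. Without that requirement, an anytime algorithm attains any prescribed unbounded growth rate.
- We give a polynomial-time algorithm with bounded, gap-free regret for random thresholds, and we prove hardness for worst-case thresholds.

### 1.1 Related Work

The closest work is [1, 2], from which we take the model and the threshold bisection. Later papers on censored allocation treat thresholds that are redrawn in every round [3, 4]. To our knowledge, the information carried by the leftover has not been studied.

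Side information about the optimum is known to help in other bandit problems. Bubeck, Perchet and Rigollet [5] obtain bounded regret from the optimal mean and a lower bound on the gap, and Lattimore and Munos [6] study bounded regret in structured bandits. The regret in [5] still grows as the gap shrinks. Here the side information concerns thresholds, and it removes the dependence on gaps.

Our lower bound uses the change of measure of Lai and Robbins [7] and Graves and Lai [8]. Combes et al. [9] apply that method to combinatorial semi-bandits. Our first algorithm follows the estimate, test and commit pattern of [10, 11]. It needs a separate analysis because the actions form a continuum and the feedback is discontinuous in the thresholds. We also use the optimal design argument of Kiefer and Wolfowitz [12]. The lattice method in Section 4 is that of Lagarias and Odlyzko [13], with the analysis of Frieze [14].

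## 2. Problem Setting

There are $K$ arms and a known amount $Q$ of resource. An instance is a pair $P=(\mu,\theta)\in(0,1)^K\times(0,Q]^K$ of unknown means and thresholds. In round $t$:

1. **Environment** draws $X_{t,k}\sim\mathrm{Bernoulli}(\mu_k)$, independently across arms and rounds.
2. **Learner** chooses $a_t\in[0,Q]^K$ with $\sum_k a_{t,k}\le Q$.
3. **Feedback and loss:** for each $k$, the learner sees and pays $X_{t,k}\mathbf 1\{a_{t,k}<\theta_k\}$.

For a vector $v$, write $v(S)=\sum_{k\in S}v_k$. The *leftover* of $S\subseteq[K]$ is $Q-\theta(S)$. A set is *feasible* if its leftover is nonnegative, and *optimal* if it maximizes $\mu(S)$ among feasible sets. Its gap $\nabla_S$ is the optimal value minus $\mu(S)$. The allocation $a_t$ *covers* $S_t=\{k:a_{t,k}\ge\theta_k\}$, and the regret is
$$R_T(P)=\mathbb E\sum_{t=1}^T\nabla_{S_t}.$$
Throughout, $\epsilon$ denotes a positive lower bound on the means, and $d(p,q)$ is the Bernoulli Kullback–Leibler divergence.

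The learner is given a closed interval $I\subset(0,Q]$. Let $\mathcal P_I$ be the class of instances that have an optimal set with leftover in $I$. Knowing $\gamma$ corresponds to $I=\{K\gamma\}$, and knowing a lower bound $r_0$ corresponds to $I=[r_0,Q]$. A policy, which may depend on $T$, is *consistent* if $R_T(P)=o(T^\alpha)$ for every $P\in\mathcal P_I$ and $\alpha>0$.

### 2.1 Separated Instances

**Definition 1.** An instance $P\in\mathcal P_I$ is *proper* if exactly one optimal set has its leftover in $I$. We denote this set by $S^\star$. The instance is *separated* if no other subset of $[K]$ has its leftover in $I$.

For almost every $\theta$, the subset sums are distinct and differ from $Q$. For such $\theta$, exact knowledge of $\gamma$ makes the instance separated, whatever the means.

Let $\rho>0$ be the smaller of two numbers: $\min I$, and the least positive distance from $I$ to the leftover of a subset of $[K]$. It depends only on $\theta$ and $I$.

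## 3. CSB Problems with Known $T$

We first give the lower bound, then an algorithm that attains it, and finally the size of the resulting coefficient. Proofs are in the Appendix.

### 3.1 Lower Bound

Optimal play reveals the means of the uncovered arms and confirms that the covered arms receive enough. A single loss certifies a lower bound on a threshold. What remains uncertain is described next.

**Definition 2.** An *alternative* to a proper instance $P$ is an instance $P'=(\mu',\theta')$ such that

- $\theta'_i=\theta_i$ for $i\in S^\star$;
- $\mu'_j=\mu_j$ and $\theta'_j\ge\theta_j$ for $j\notin S^\star$;
- in $P'$, some set $S'\ne S^\star$ is optimal and has its leftover in $I$.

A *design* gives a weight $n_S\ge0$ to each feasible set, meaning that $S$ is covered in about $n_S\log T$ rounds. Put $F_k=\sum_{S\ni k}n_S$ and $E_k=\sum_{S\not\ni k}n_S$, and define
$$\mathcal I(n,P')=\sum_{j:\,\theta'_j>\theta_j}F_j\,d(0,\mu_j)+\sum_{i\in S^\star}E_i\,d(\mu_i,\mu'_i),$$
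$$C(P)=\inf\Big\{\sum_S n_S\nabla_S:\ \mathcal I(n,P')\ge1\text{ for every alternative }P'\Big\}.\tag{1}$$

**Theorem 1.** *If $P\in\mathcal P_I$ has a unique optimal set, then every consistent policy satisfies $\liminf_T R_T(P)/\log T\ge C(P)$.*

The first sum in $\mathcal I$ is the evidence gained by covering an arm and seeing no loss. It does not shrink with the gaps.

### 3.2 Algorithm: CSB-LK

The subroutine $\mathrm{Bisect}(b,W)$ treats the arms one at a time. For arm $k$, it starts from $(l_k,u_k]=(0,Q]$ and repeats the following step $b$ times. It allocates the midpoint to arm $k$ for $W$ rounds. If the arm shows a loss, the midpoint becomes $l_k$, and otherwise it becomes $u_k$.

The final width is $\eta=Q2^{-b}$, and $l_k<\theta_k$ always holds. We use three terms.

- Arm $k$ is *faulty* if $\theta_k>u_k$.
- To *fund* $S$ is to give $u_k$ to each $k\in S$ and nothing to the other arms.
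- A set $S$ is a *candidate* if $u(S)\le Q$ and $[Q-u(S),\,Q-l(S)]$ meets $I$.

**Lemma 1.** *The probability that some arm is faulty is at most $Kbe^{-\epsilon W}$. If $K\eta<\rho$, then a set without faulty arms is a candidate exactly when its leftover lies in $I$.*

Given a proposed set $\hat S$, call $P'\in\mathcal P_I$ a *threat* if $\theta'_k>l_k$ for all $k$, no subset sum of $\theta'$ lies in $(Q,Q+2K\eta]$, and funding $\hat S$ has positive regret in $P'$. Consider weights $n_S\in[0,\sqrt b]$ indexed by the sets with $u(S)\le Q$. They form a *safe design* if
$$\sum_{k:\,\theta'_k>u_k}F_k\,d(0,\mu'_k)+\sum_{k=1}^K E_k\,d(p_k,\mu'_k)\ge1\tag{2}$$
for every threat $P'$ and every $p\in[0,1]^K$ with $\|p-\hat\mu\|_\infty\le1/b$. Here $\hat\mu$ is the estimate from Step 1 below.

> **CSB-LK** (known Leftover, Known horizon)
>
> **Input:** $I,T$. Set $L=\log T$ and $b=\lceil L^{1/4}\rceil$.
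>
> 1. Run $\mathrm{Bisect}(b,b)$. Allocate nothing for $b^3$ rounds, and let $\hat\mu$ be the loss frequencies in those rounds.
> 2. Choose a candidate $\hat S$ maximizing $\hat\mu(S)$.
> 3. Choose a safe design minimizing $\sum_S n_S(\hat\mu(\hat S)-\hat\mu(S))$.
> 4. Fund each $S$ with $u(S)\le Q$ for $b^3+\lceil n_S(L+b)\rceil$ rounds. Let $p_k$ be the loss frequency of arm $k$ over its unfunded rounds in this step.
> 5. If no funded arm showed a loss in Step 4 and $\|p-\hat\mu\|_\infty\le1/b$, fund $\hat S$ until the end.
> 6. If that test fails, or Step 2 or 3 has no solution, run $\mathrm{Bisect}(b,\lceil L^2\rceil)$. Then run UCB1 [15] on the new candidates, treating each as one action. If there are none, allocate nothing.

The algorithm does not need $\epsilon$ or $\rho$. It is not computationally efficient, a point we return to in Section 4.3.

### 3.3 Analysis of CSB-LK

**Theorem 2.** *CSB-LK is consistent. Moreover, let $P=(\mu,\theta)$ be proper, and suppose that no set has leftover zero. If $\mu^T\to\mu$ and $(\mu^T,\theta)\in\mathcal P_I$, then*
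$$\limsup_{T\to\infty}\frac{R_T(\mu^T,\theta)}{\log T}\le C(P).$$

Taking $\mu^T=\mu$ matches Theorem 1. Letting the means vary with $T$ will give a bound that is uniform in the gaps.

For $j\notin S^\star$, let $\nabla_j$ be the smallest gap of a feasible set containing $j$. Let $\nabla_I$ be the smallest gap of a set other than $S^\star$ whose leftover lies in $I$, with $\nabla_I=\infty$ for a separated instance.

**Theorem 3.** *Every proper instance satisfies*
$$C(P)\le\max\Big\{K\sqrt{2/\epsilon},\ \frac{4|S^\star|}{\nabla_I}\Big\}.$$
*Every separated instance also satisfies*
$$C(P)\le\sum_{j\notin S^\star}\frac{\nabla_j}{\log(1/(1-\mu_j))}.$$

In the second bound, the gaps appear in the numerator. The first bound balances two ways of rejecting a competitor with gap $g$. Checking a threshold costs about $g/\epsilon$, and comparing means costs about $1/g$.

**Corollary 1.** *For almost every $\theta$ and every $\epsilon\in(0,1/2)$, CSB-LK with the exact value of $\gamma$ satisfies*
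$$\limsup_{T\to\infty}\ \sup_{\mu\in[\epsilon,1-\epsilon]^K}\frac{R_T(\mu,\theta)}{\log T}\le K\sqrt{2/\epsilon}.$$

The supremum includes gaps of order $T^{-1/2}$, which ordinarily force regret of order $\sqrt T$. The next result shows that the dependence on both $K$ and $\epsilon$ is optimal.

**Theorem 4.** *Let $K\ge3$ be odd and $\epsilon\le1/100$. There are $Q$, a mean vector $\mu\in[\epsilon,1/2]^K$, and a nonempty open set of threshold vectors on which every consistent policy, even with the exact value of $\gamma$, satisfies*
$$\liminf_{T\to\infty}\frac{R_T(\mu,\theta)}{\log T}\ge\frac{K-1}{16\sqrt\epsilon}.$$

## 4. Anytime Algorithms

Alternatives are never separated, since both $S^\star$ and $S'$ have their leftovers in $I$. We now ask what is possible if guarantees are required only on separated instances.

### 4.1 Algorithm: CSB-LA

> **CSB-LA** (known Leftover, Anytime)
>
> **Input:** $I,b,W$. Repeat:
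>
> 1. Run $\mathrm{Bisect}(b,W)$ and look for a candidate.
> 2. If one is found, fund it until a funded arm shows a loss.

This algorithm never estimates a mean.

### 4.2 Analysis of CSB-LA

**Theorem 5.** *Let $P$ be separated, $KQ2^{-b}<\rho$, and $W\ge\log(2Kb)/\epsilon$. Then for every $T$, CSB-LA satisfies $R_T(P)\le2K(KbW+1/\epsilon)$.*

Lower bounds on $\rho$ and $\epsilon$ therefore suffice for bounded regret. Without them, boundedness just fails.

**Theorem 6.**

*(a) For every function $f(T)\to\infty$, there is an anytime policy with input $I$ such that $R_T(P)=O(f(T))$ on every separated instance $P$. The implied constant depends on $P$.*

*(b) For $K=2$, $Q=1$ and $I=\{0.2\}$, no anytime policy has $\sup_T R_T(P)<\infty$ on every separated instance.*

### 4.3 Computational Complexity

Finding a candidate is a subset sum problem. For random thresholds, the learner can make it easy by measuring the thresholds more precisely than identification requires.

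**Theorem 7.** *Let $Q=1$, and let the thresholds be independent with densities at most $\sigma$. Given $\epsilon,\sigma,\delta$ and the exact value of $\gamma$, a version of CSB-LA runs in polynomial time per round and has the following guarantee. With probability at least $1-\delta$ over $\theta$, simultaneously for all $\mu\in[\epsilon,1)^K$ and all $T$,*
$$R_T(\mu,\theta)=O\big(K^2b\log(Kb)/\epsilon\big),\qquad b=O\big(K^2+\log(\sigma/\delta)\big).$$

For rational data $(\theta,Q,\gamma)$ of bit length $\ell$, Theorem 5 gives regret polynomial in $\ell$ and $1/\epsilon$ on every separated instance. Efficient policies cannot match this, even if they are told the thresholds.

**Theorem 8.** *Fix $c>0$. Suppose that a policy given $(\theta,Q,\gamma,T)$ runs in time $\mathrm{poly}(\ell,T)$ and has regret at most $\mathrm{poly}(\ell)\,T^{1/2-c}$ on all separated instances with means in $[1/2,3/4]$. Then NP = RP.*

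## 5. Examples

We evaluate the program (1) on three families.

**Two arms.** Take $Q=1$, $\theta=(0.8,0.6)$ and $\mu_1=\mu_2+\Delta$ with $\Delta>0$. Every alternative has $\mu_1'\le\mu_2$, and the cheapest design covers only $\{2\}$. If $0.4\notin I$, an alternative must also raise $\theta_2$. This gives the following values.

| Information | $C(P)$ | Value at $\mu=(0.51,0.5)$ |
|---|---|---|
| Lower bound, $I=[0.2,1]$ | $\Delta/d(\mu_1,\mu_2)$ | $\approx50$ |
| $I=\{0.2\}$ or $I=[0.1,0.3]$ | $\Delta/\big(d(\mu_1,\mu_2)+d(0,\mu_2)\big)$ | $\approx0.014$ |

For fixed $\mu_2$, using $\gamma$ only as a lower bound loses a factor of order $\Delta^{-2}$.

**Identical thresholds.** Sort the means in decreasing order. Suppose that exactly $M<K$ arms fit, with positive leftover, and that $\mu_M>\mu_{M+1}$. Lowering any one of the top $M$ means to $\mu_{M+1}$ gives an alternative, and every alternative lowers one of them at least this far. Also $\nabla_S\ge\sum_{i\in S^\star\setminus S}(\mu_i-\mu_{M+1})$, with equality for a single swap with arm $M+1$. Hence
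$$C(P)=\sum_{i\le M}\frac{\mu_i-\mu_{M+1}}{d(\mu_i,\mu_{M+1})}.$$
This is the multiple-play constant used in [2], where the arguments of $d$ are printed in the opposite order. The leftover gives no improvement here.

**Limited precision.** Let $K=2M$, with all thresholds in $(Q/(M+1),Q/M)$. The feasible sets are those of size at most $M$. By pigeonhole, two $M$-sets $S^\star$ and $S'$ have leftovers within $Q/(\binom KM-1)$ of each other. Suppose that $I$ contains both.

Give mean $1/2+\Delta$ to the arms of $S^\star$ and $1/2$ to the others. Lowering the means on $S^\star\setminus S'$ to $1/2$ gives an alternative, which forces $4\Delta^2\sum_{i\in S^\star}E_i\ge1$. The cost of a design is at least $\Delta\sum_{i\in S^\star}E_i$, so $C(P)\ge1/(4\Delta)$. A gap-free coefficient for all means can therefore require $\Omega(K)$ bits of the leftover.

## 6. Conclusion and Future Extensions

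The reduction from CSB to combinatorial semi-bandits discards the information in $\gamma$. When that information is used, the optimal coefficient of $\log T$ is given by (1), and its worst case over separated instances has order $K/\sqrt\epsilon$.

The gap-free guarantee relies on separation, which is a strong assumption when $K$ is large. It would be useful to know the typical size of (1) at coarser precision. We have also not determined the best dependence on $K$ in Theorems 5 and 7, or the optimal coefficient when some set uses exactly $Q$.

## Appendix

### Proofs for Section 3

**Proof of Lemma 1.** An arm becomes faulty only if it shows no loss for $W$ rounds at a level below its threshold. Each of the $Kb$ tests does this with conditional probability at most $e^{-\epsilon W}$.

If $S$ has no faulty arm, its leftover lies in $[Q-u(S),Q-l(S)]$, an interval of length at most $K\eta<\rho$. By the definition of $\rho$, this interval meets $I$ exactly when the leftover is in $I$. In that case $Q-u(S)\ge\min I-K\eta>0$. ∎

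**Proof of Theorem 1.** Let $N_S$ count the rounds that cover $S$ under $\theta$. We may assume that the lower limit is finite. Choose a subsequence attaining it along which $\mathbb E_PN_S/\log T\to n_S$ for every $S\ne S^\star$. This is possible because these sets have positive gaps. Neither $\mathcal I$ nor the objective in (1) involves $n_{S^\star}$, so it suffices to show that $n$ satisfies the constraints.

Fix an alternative $P'$ with set $S'$. This set is feasible under $\theta$, and $S^\star$ is a maximal feasible set, so $S^\star\setminus S'\neq\emptyset$. Slightly lowering $\mu'$ on $S^\star\setminus S'$ keeps $S'$ optimal and makes $S^\star$ strictly suboptimal. Since $\mathcal I$ is continuous in $\mu'$, we may assume that this has been done.

Consider the divergence between the feedback laws in one round. An arm $i\in S^\star$ contributes $d(\mu_i,\mu'_i)$ if it is uncovered. An arm $j\notin S^\star$ contributes $d(0,\mu_j)$ if $\theta_j\le a_j<\theta'_j$. All other contributions vanish. By the chain rule, the divergence $D$ between the laws of the histories is at most $\mathcal I((\mathbb E_PN_S)_S,P')$.

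An allocation covering $S^\star$ under $\theta$ covers the same set under $\theta'$. Consistency and the Bretagnolle–Huber inequality give, for every $\alpha>0$,
$$\tfrac12e^{-D}\le\mathbb P_P(N_{S^\star}\le T/2)+\mathbb P_{P'}(N_{S^\star}>T/2)=o(T^{\alpha-1}).$$
Thus $\mathcal I(n,P')\ge1$. ∎

The next lemma converts the thresholds of a threat into those of an alternative.

**Lemma 2.** *Suppose that no arm is faulty and $K\eta<\rho$. Let $P'$ be a threat, let $S'$ satisfy $Q-\theta'(S')\in I$, and put $J=\{k:\theta'_k>u_k\}$. There is $\theta''\in(0,Q]^K$ such that*

- *$\theta''\ge\theta$, with equality outside $J$;*
- *$Q-\theta''(S')\in I$;*
- *every set feasible under $\theta''$ is feasible under $\theta'$.*

*Proof.* Start with the vector equal to $\theta'$ on $J$ and to $\theta$ elsewhere. It is at least $\theta$ and within $\ell_1$ distance $K\eta$ of $\theta'$. The leftover $x$ of $S'$ under this vector is therefore within $K\eta$ of $I$. If $x\in I$, make no change.

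If $x>\max I$, then $J\cap S'\ne\emptyset$, since otherwise $x=Q-\theta(S')$ would contradict the definition of $\rho$. Raise one coordinate in $J\cap S'$ until the leftover is $\max I$. That coordinate stays below $Q$.

If $x<\min I$, then $Q-\theta(S')\ge x>\min I-\rho$, and hence $Q-\theta(S')\ge\min I$. Lower the coordinates in $J\cap S'$ toward $\theta$ until the leftover is $\min I$.

In every case $\|\theta''-\theta'\|_1\le2K\eta$. A set infeasible under $\theta'$ has weight greater than $Q+2K\eta$, so it stays infeasible. ∎

**Proof of Theorem 2.**

*Step 1: wrong commitments.* Fix $\theta$. For large $T$, none of its subset sums lies in $(Q,Q+2K\eta]$. If funding $\hat S$ has positive regret, the true instance is then a threat.

Condition on Steps 1–3 of the algorithm, which fix all sample sizes in Step 4. A sample of $N$ Bernoulli$(q)$ variables has frequency $p$ with probability at most $e^{-Nd(p,q)}$. Apply this to the unfunded rounds of every arm, and with $p=0$ to the funded rounds of every faulty arm. By independence and (2), the probability of passing the test with any given vector $p$ is at most $e^{-(L+b)}$. There are $L^{O(K)}$ possible vectors. A wrong commitment thus has probability $o(1/T)$, uniformly in the means.

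*Step 2: consistency.* Steps 1–4 and the second bisection take $O(L^3)$ rounds. By Lemma 1, except with probability $o(1/T)$, the candidates in Step 6 are exactly the sets with leftover in $I$, and funding one covers it. They include an optimal set. UCB1 then has regret $O(L)$, with a constant controlled by the reciprocals of their positive gaps [15]. Hence $R_T=O(L^3)$ on every instance of $\mathcal P_I$.

The bound on Step 6 also holds along $(\mu^T,\theta)$. Indeed, $P$ is proper, so the other sets with leftover in $I$ have gaps bounded away from zero for large $T$.

*Step 3: a nearly optimal design is safe.* Call Step 1 of the algorithm *accurate* if no arm is faulty and $\|\hat\mu-\mu^T\|_\infty\le1/(2b)$. For large $T$, accuracy implies $\hat S=S^\star$. Since no leftover is zero, it also implies that $u(S)\le Q$ exactly when $S$ is feasible.

Fix $\kappa>0$ and a design $n^\circ$ satisfying the constraints of (1), with cost at most $C(P)+\kappa$. Form $n$ by multiplying $n^\circ$ by $1+\kappa$, adding $\kappa$ to the weight of $\emptyset$, and setting $n_{S^\star}=\sqrt b$. We claim that, for large $T$, this design is safe after every accurate outcome.

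Otherwise, along a subsequence there are accurate outcomes, vectors $p\to\mu$, and threats $(\mu',\theta')$ violating (2). For each threat, choose an optimal set $S'$ with leftover in $I$, and let $J=\{k:\theta'_k>u_k\}$. Pass to a subsequence on which $S'$, $J$ and the family of $\theta'$-feasible sets are constant, and $\mu'\to\mu''$.

All $E_k$ are at least $\kappa$, so the violation of (2) gives $\mu''\in(0,1)^K$. Since $n_{S^\star}\to\infty$, it also gives $\mu''_j=\mu_j$ for $j\notin S^\star$, and $J\cap S^\star=\emptyset$. Funding $S^\star$ therefore covers $S^\star$ in each threat, and so $S'\ne S^\star$.

The set $S'$ maximizes $\mu''$ over the constant feasible family. Apply Lemma 2 at one large $T$ in the subsequence. The resulting instance $P''=(\mu'',\theta'')$ is an alternative, and it raises thresholds only in $J$. Taking limits in the violated inequality gives $\mathcal I(n,P'')\le1$. But $\mathcal I(n,P'')\ge1+\kappa$ by construction, which proves the claim.

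*Step 4: the regret.* Let $G$ be the event that Step 1 is accurate and $\|p-\mu^T\|_\infty\le1/(2b)$. The empty set is funded for at least $b^3$ rounds in Step 4. Lemma 1 and Hoeffding's inequality therefore give $\mathbb P(G^c)=e^{-\Omega(b)}$. By the first two steps of this proof, $G^c$ contributes $o(1)$ to the regret.

On $G$, the algorithm commits to $S^\star$. The estimated and true costs of every permitted design differ by $O(\sqrt b/b)$. The regret on $G$ is consequently at most
$$O(b^3)+(L+b)\big[(1+\kappa)(C(P)+\kappa)+\kappa K+o(1)\big].$$
Divide by $L$, let $T\to\infty$, and then let $\kappa\to0$. ∎

**Proof of Theorem 3.** To *check* $j\notin S^\star$ means to put weight $1/d(0,\mu_j)\le1/\epsilon$ on a feasible set containing $j$ with gap $\nabla_j$. This satisfies the constraint of every alternative that raises $\theta_j$. In a separated instance, every alternative raises some threshold. Checking all $j\notin S^\star$ proves the second bound.

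For the first bound, put $M=|S^\star|$ and $m=K-M$. If $m=0$, there are no alternatives. Otherwise fix $0<g<\nabla_I$, and check every $j$ with $\nabla_j\le g$. This costs at most $mg/\epsilon$.

Consider an alternative with $\nabla_{S'}\le g$. The leftover of $S'$ under $\theta$ is outside $I$, so some $j\in S'$ has a raised threshold. That arm has been checked.

For the remaining alternatives, let $\mathcal F_h$ be the family of feasible sets with $2^hg<\nabla_S\le2^{h+1}g$, for $h\ge0$. For a nonempty family, put $U=\bigcup_{S\in\mathcal F_h}(S^\star\setminus S)$. Choose a distribution $\pi$ on $\mathcal F_h$ maximizing $\sum_{i\in U}\log q_i$, where $q_i=\pi\{S:i\notin S\}$. The derivative toward any point mass is nonpositive, so
$$\sum_{i\in S^\star\setminus S}1/q_i\le|U|\le M\qquad(S\in\mathcal F_h).$$
Add $N_h\pi$ to the design, where $N_h=M/(2\cdot4^hg^2)$.

Suppose that an alternative has $S'\in\mathcal F_h$. Then $\mu'(S')\ge\mu'(S^\star)$ gives $\sum_{i\in S^\star\setminus S'}(\mu_i-\mu'_i)\ge\nabla_{S'}$. The Pinsker and Cauchy–Schwarz inequalities yield
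$$\mathcal I(n,P')\ge2N_h\sum_{i\in S^\star\setminus S'}q_i(\mu_i-\mu_i')^2\ge\frac{2N_h\nabla_{S'}^2}{M}\ge1.$$
These additions cost at most $\sum_hN_h2^{h+1}g=2M/g$. Hence
$$C(P)\le mg/\epsilon+2M/g.$$
Let $g_0=\sqrt{2M\epsilon/m}$. If $g_0<\nabla_I$, taking $g=g_0$ gives $2\sqrt{2mM/\epsilon}\le K\sqrt{2/\epsilon}$. Otherwise, letting $g\uparrow\nabla_I$ gives at most $4M/\nabla_I$. ∎

**Proof of Corollary 1.** Let the subset sums of $\theta$ be distinct and different from $Q$. If the claim fails, there is a violating sequence of horizons and mean vectors. Only finitely many values of $\gamma$ occur, so on a subsequence $\gamma$ is constant and the means converge. The limit is a separated instance. Theorems 2 and 3 give a contradiction. ∎

**Proof of Theorem 4.** Write $K=2M+1$, $g=\sqrt\epsilon$ and $s=1/(100M)$. Use the following arms, for $i\in[M]$.

| Arm | Threshold | Mean |
|---|---|---|
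| heavy arm $i$ | $1+is$ | $1/2$ |
| light arm $\bar i$ | $3/4+(i-1/3)s$ | $\epsilon(1+i/M)$ |
| arm $z$ | $1/4$ | $1/2-g-2\epsilon$ |

Let $S^\star$ be the set of heavy arms, and let $Q=\theta(S^\star)+s/3$. The following facts come from strict inequalities, so they persist in a neighborhood of $\theta$.

1. The set $S^\star$ has positive leftover, and no arm can be added to it.
2. A feasible set omitting $k$ heavy arms has at most $2k$ light arms, and at most one if $k=1$.
3. The set $(S^\star\setminus\{i\})\cup\{z,\bar j\}$ is feasible exactly when $j\le i$.
4. The set $S_i=(S^\star\setminus\{i\})\cup\{z,\bar i\}$ satisfies $\theta(S_i)<\theta(S^\star)$.

Let a feasible set $S$ omit $k_S$ heavy arms. If $k_S=1$, then $\mu(S^\star)-\mu(S)\ge g$. If $k_S\ge2$, this difference is at least $(k_S-1)/2-4k_S\epsilon\ge k_Sg$. Thus $S^\star$ is uniquely optimal, and $\nabla_S\ge k_Sg$.

Define $P_i$ by lowering $\mu_i$ to $\mu_z$ and raising $\theta_{\bar i}$ until $S_i$ has the same weight as $S^\star$. The mean falls by $g+2\epsilon\le1.2g$. A set can therefore beat $S^\star$ in $P_i$ only if $i$ is the sole heavy arm it omits. Among those sets, $S_i$ is uniquely best by facts 2 and 3, and it beats $S^\star$ by $\mu_{\bar i}$. Hence $P_i$ is an alternative.

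Since $\epsilon\le1/100$,
$$d(\tfrac12,\mu_z)=-\tfrac12\log\big(1-4(g+2\epsilon)^2\big)\le3.1\epsilon,\qquad d(0,\mu_{\bar i})\le2.1\epsilon.$$
The constraint for $P_i$ implies $3.1\epsilon E_i+2.1\epsilon F_{\bar i}\ge1$. Summing over $i$ and using fact 2 gives $8\epsilon\sum_Sn_Sk_S\ge M$. Therefore
$$C(P)\ge\frac{Mg}{8\epsilon}=\frac{K-1}{16\sqrt\epsilon},$$
and Theorem 1 completes the proof. ∎

### Proofs for Section 4

**Proof of Theorem 5.** By Lemma 1, a candidate without faulty arms must be $S^\star$. The algorithm then funds it forever, at no regret. A candidate with a faulty arm is abandoned after at most $1/\epsilon$ rounds in expectation.

Each bisection has no faulty arm with probability at least $1/2$, and then $S^\star$ is its only candidate. The expected number of repetitions is thus at most two. Each has at most $KbW+1/\epsilon$ rounds of positive regret in expectation, and each round costs at most $K$. ∎

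**Proof of Theorem 6.** (a) Choose times $1=t_1<t_2<\cdots$ such that $f(t)\ge k^3$ whenever $t\ge t_k$ and $k\ge2$. At time $t_k$, restart CSB-LA with $b=W=k$. On a fixed separated instance, Theorem 5 applies to all but finitely many epochs and bounds the regret of epoch $k$ by $O(k^2)$. For $t_k\le T<t_{k+1}$, the total is $O(k^3)=O(f(T))$.

(b) Suppose that the regret is bounded on $P$, where $\theta=(0.8,0.6)$ and $\mu=(3/4,1/2)$. Almost surely, only finitely many rounds have $a_{t,1}<0.8$. Choose $N$ and $0<\xi<0.1$ so that, with probability at least $1/2$, there are at most $N$ such rounds and all have $a_{t,1}<0.8-\xi$.

Let $P'$ have $\theta'=(0.8-\xi,0.8)$ and $\mu'=(1/4,1/2)$. It is separated, with optimal set $\{2\}$. Rounds with $a_{t,1}\ge0.8$ have the same feedback law in both instances, and they cost $1/4$ in $P'$. In a round with $a_{t,1}<0.8-\xi$, the likelihood ratio of $P'$ to $P$ is at least $1/6$.

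The event above, restricted to the first $T$ rounds, therefore has probability at least $6^{-N}/2$ in $P'$. Thus $R_T(P')\ge6^{-N}(T-N)/8$. ∎

**Proof of Theorem 7.** We use the LLL algorithm [16]. Given a basis of an integer lattice of rank $m$, it finds in polynomial time a nonzero vector at most $2^{(m-1)/2}$ times as long as a shortest one.

Put $N=2^b$ and $H=2^{K/2}(K+1)$. Call $\theta$ *good* if no subset sum lies in $[1-K/N,1]$, and
$$|z\cdot\theta|>(K+2)H/N\quad\text{for all }z\in\mathbb Z^K\text{ with }0<\|z\|_\infty\le2H.$$
For a nonzero integer vector $z$, the variable $z\cdot\theta$ has density at most $\sigma$. The probability that $\theta$ is not good is therefore at most
$$\frac{\sigma}{N}\Big(2^KK+2(K+2)H(4H+1)^K\Big).$$
This is at most $\delta$ for a suitable $b=O(K^2+\log(\sigma/\delta))$. For good $\theta$ and any means, the instance is separated and $\rho>K/N$.

After a bisection, put $V=\lceil N(1-K\gamma)\rceil$ and apply LLL to the lattice
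$$\Big\{\Big(x,\ y,\ \sum_kx_kNu_k-yV\Big):\ x\in\mathbb Z^K,\ y\in\mathbb Z\Big\}.$$
Use the support of the returned $x$ if it is a candidate, and otherwise start the next repetition.

Suppose that $\theta$ is good and no arm is faulty. Then $0\le Nu_k-N\theta_k\le1$ and $0\le V-N\theta(S^\star)\le1$. The lattice vector with $(x,y)=(\mathbf 1_{S^\star},1)$ has length at most $K+1$, so LLL returns a vector of length at most $H$.

For the returned vector, $z=x-y\mathbf 1_{S^\star}$ satisfies $\|z\|_\infty\le2H$ and $N|z\cdot\theta|\le(K+2)H$. Goodness forces $z=0$. The returned vector is nonzero, so $y\ne0$ and the support of $x$ is $S^\star$. The proof of Theorem 5 now applies with $W=\lceil\log(2Kb)/\epsilon\rceil$. ∎

**Proof of Theorem 8.** We use the theorem of Valiant and Vazirani [17], together with a parsimonious reduction from SAT to Subset Sum. They imply that NP = RP if a randomized polynomial-time algorithm finds, with probability at least $1/2$, the solution of every Subset Sum instance having exactly one solution.

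Take such an instance, with positive integers $w_1,\dots,w_n$ and target $w_0$. Put $Z=1+\sum_{i=1}^nw_i$. Create arms $(i,e)$, for $i\in[n]$ and $e\in\{0,1\}$, with integers $v_{i,e}=3^iZ+ew_i$. Let $V$ be their sum, and put $v_0=Z\sum_{i=1}^n3^i+w_0$. Define
$$\theta_{i,e}=1+\frac{v_{i,e}}{4V},\qquad Q=n+\frac12,\qquad K\gamma=\frac12-\frac{v_0}{4V}.$$

The feasible sets are those of size at most $n$. By uniqueness of ternary expansions, a set has leftover $K\gamma$ exactly when it contains one arm from each pair and its labels $e$ solve the Subset Sum instance. There is one such set, $S^\star$.

Give its arms mean $1/2+\Delta$ and all others mean $1/2$, where $\Delta=1/(10\sqrt{nT})$. This instance is separated, and every other feasible set has gap at least $\Delta$. For a suitable $T=\mathrm{poly}(\ell)$, the assumed regret bound is at most $\Delta T/4$. The policy then covers $S^\star$ at least once with probability at least $3/4$.

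Now simulate the policy with every mean equal to $1/2$, which does not require knowing $S^\star$. The divergence between the two laws of the history is at most $4nT\Delta^2=0.04$. By Pinsker's inequality, their total variation distance is less than $0.15$. The simulation therefore covers $S^\star$ with probability at least $0.6$, and checking every covered set recovers the solution. ∎
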